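# Anisotropic Matrix Kesten Recursion, Frozen Eigenvectors and Random Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion $Z_{n+1}=\sqrt{\epsilon I+Z_n}\,\xi_n\sqrt{\epsilon I+Z_n}$ on positive $N\times N$ matrices has so far been analysed for rotationally invariant noise. We remove this symmetry. The noise is real symmetric or complex Hermitian, with a positive continuous density that is smooth under rotations and satisfies moment conditions. Let $\gamma(v)=\mathbb E\log v^\dagger\xi v$. We prove that a stationary law exists if and only if $\gamma\le0$ and $1/|\gamma|$ is integrable over directions. Its tail is a continuous superposition of power laws, which produces a negative power of the logarithm when the dominant direction is nondegenerate. In all regimes the growth rates of the eigenvalues of $\epsilon I+Z_n$ exist almost surely, the positive ones are simple, and their eigenvectors converge. If $\max\gamma>0$ and $\gamma$ is not constant, the top growth rate is a nondegenerate random variable.

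## I. Introduction

Multiplicative noise combined with a constant source is a basic mechanism for power laws. The scalar recursion $Z_{n+1}=\xi_n(1+Z_n)$ has a stationary law when $\mathbb E\log\xi<0$, and its tail exponent solves $\mathbb E\xi^\nu=1$ [1–3]. Gautié, Bouchaud and Le Doussal [4] extended it to positive matrices:
$$Z_{n+1}=\sqrt{\epsilon I+Z_n}\;\xi_n\,\sqrt{\epsilon I+Z_n},\qquad \epsilon>0 .\tag{1}$$
They defined the model for arbitrary i.i.d. positive noise, solved its continuum limit for isotropic Gaussian noise, and asked what becomes of the equation for $\nu$. In this paper we ask what (1) does when the noise has preferred directions.

### A. Overview of the isotropic case

The state appears under the square roots, so (1) is nonlinear. Rotational invariance hides this, because the eigenvalues then evolve in law as under the affine map $Z\mapsto\xi^{1/2}(\epsilon I+Z)\xi^{1/2}$. In that setting Arista, Bisi and O'Connell [5] found an explicit stationary law for matrix Beta noise. Kołodziejek and Szpojankowski [6] proved, for orthogonally invariant noise, that the largest eigenvalue has a pure power tail with $\mathbb E\xi_{11}^\nu=1$.

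Without invariance the two recursions behave differently. Suppose that $Z_n\simeq\lambda vv^\dagger$ with $\lambda$ large. The affine map turns $v$ at every step, whereas (1) gives
$$Z_{n+1}\simeq\lambda\,(v^\dagger\xi_nv)\,vv^\dagger .$$
The direction is frozen. There is therefore no averaging over directions, and each one carries its own scalar Kesten problem.

### B. Definition of the anisotropic model

Let $N\ge2$, and let the matrices be real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). A rotation is an element of $O(N)$ or $U(N)$ respectively. The initial matrix $Z_0\ge0$ is arbitrary. We assume the following throughout.

**(H)** The noise has a density $f$ which is continuous and strictly positive on the positive definite matrices. There is $\eta\in(0,1]$ such that, for every $a>0$, the map $g\mapsto f_g:=f(g^\dagger\cdot g)$ is $C^\infty$ from the rotation group to $L^1\big((\|\xi\|^a+\|\xi^{-1}\|^\eta)\,d\xi\big)$.

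Differentiating the densities shows that (H) holds for Wishart matrices of full rank with any covariance. It also holds for $\xi=\exp(M+\sigma B)$, where $B$ is GOE or GUE, $\sigma>0$, and $M$ is any self-adjoint matrix. The case $M\propto I$ is the noise of [4].

Let $\mathcal P$ be the projective space, of real dimension $d=\beta(N-1)$, with uniform probability $dv$. We represent lines by unit vectors and write $A_v=v^\dagger Av$. Set
$$\gamma(v)=\mathbb E\log\xi_v,\qquad\gamma_*=\max_v\gamma(v),\qquad k(s,v)=\mathbb E\,\xi_v^s,\qquad K(s,v)=\frac{k(s,v)-1}{s}.$$
We have $K(0,v)=\gamma(v)$, and $\partial_sK>0$ on the real axis by strict convexity of $k$. If $\gamma_*\le0$, then $K(\cdot,v)$ has a unique real zero $\nu(v)\ge0$. It is smooth in $v$, and $\nu(v)\asymp|\gamma(v)|$, where $\asymp$ denotes equality up to bounded factors. Put $\nu=\min_v\nu(v)$. For $\gamma_*<0$ this is the positive root of
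$$\max_{v}\ \mathbb E\,(v^\dagger\xi v)^\nu=1 .\tag{2}$$

For a subspace $E$, let $\xi_E$ be the compression of $\xi$ to $E$, and let $\xi/E$ be its Schur complement, which acts on $E^\perp$. For $q\perp E$ put $\gamma(q|E)=\mathbb E\log(\xi/E)_q$. For a flag $\mathbf E=(E_1\subset\dots\subset E_N)$ put
$$\xi^{(j)}=\frac{\det\xi_{E_j}}{\det\xi_{E_{j-1}}},\qquad\gamma_j(\mathbf E)=\mathbb E\log\xi^{(j)} .$$
Thus $\xi^{(j)}=(\xi/E_{j-1})_q$, where $q$ spans $E_j\cap E_{j-1}^\perp$.

### C. Main results

Write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $Z$, and $v_1$ for the top eigenline.

**Theorem 1 (existence).** Assume (H). A stationary law exists if and only if
$$\gamma_*\le0\quad\text{and}\quad\int_{\mathcal P}\frac{dv}{|\gamma(v)|}<\infty .\tag{3}$$
It is then unique, and the law of $Z_n$ converges to it in total variation. If $\gamma_*=0$ and the integral diverges, the chain is null recurrent. If $\gamma_*>0$, then $\lambda_1(Z_n)\to\infty$ almost surely.

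**Theorem 2 (tail).** Assume (H) and (3). There are $\zeta>0$ and a smooth function $c>0$ on $\mathcal P$ such that, under the stationary law and uniformly over Borel sets $A\subset\mathcal P$,
$$\mathbb P(\lambda_1>x,\ v_1\in A)=\int_A\frac{c(v)}{\nu(v)}\,x^{-\nu(v)}\,dv+O(x^{-\nu-\zeta}),\qquad x\to\infty .\tag{4}$$
Moreover $\mathbb P(\lambda_2>x)=O(x^{-\nu-\zeta})$.

**Corollary.** Assume (H) and $\gamma_*\le0$. Suppose that the minimizers of $\nu(\cdot)$ form a submanifold of codimension $r\ge1$, with nondegenerate Hessian in the normal directions. Then, with a constant $C>0$:

- If $\gamma_*<0$, then $\mathbb P(\lambda_1>x)\sim C\,x^{-\nu}(\log x)^{-r/2}$.
- If $\gamma_*=0$, a stationary law exists exactly when $r\ge3$, and then $\mathbb P(\lambda_1>x)\sim C(\log x)^{1-r/2}$.

**Theorem 3 (growth).** Assume (H).

(i) Almost surely, all the limits $\ell_j=\lim_n n^{-1}\log(\epsilon+\lambda_j(Z_n))$ exist. Let $J_\infty\ge0$ be the number of positive ones. The top $J_\infty$ eigenlines converge. If $\mathbf E^\infty$ is a flag whose first $J_\infty$ members are spanned successively by their limits, then
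$$\ell_j=\gamma_j(\mathbf E^\infty)\quad(j\le J_\infty),\qquad\ell_1>\dots>\ell_{J_\infty}.$$

(ii) Let $1\le J\le N$, and let $\mathbf E$ be a flag such that
$$\gamma_1(\mathbf E)>\dots>\gamma_J(\mathbf E)>0,\qquad\gamma_J(\mathbf E)>\gamma(q|E_J)\ \text{ for all }q\perp E_J .\tag{5}$$
For any neighbourhood of $(E_1,\dots,E_J)$, there is positive probability that $J_\infty\ge J$ and that $(E^\infty_1,\dots,E^\infty_J)$ lies in it. In particular, if $\gamma_*>0$ and $\gamma$ is not constant, the support of the law of $\ell_1$ contains an interval.

### D. Outline

Section II gives estimates for one step of the recursion. Section III constructs the invariant measure for $\gamma_*\le0$ and proves that it is smooth under rotations. Section IV obtains its tail. Section V treats the growing eigenvalues, independently of Sections III and IV. Section VI compares the results with those for affine recursions. Two auxiliary estimates are proved in the appendices.

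## II. One step of the recursion

By rescaling we take $\epsilon=1$. Then $Y_n=I+Z_n$ is a Markov chain on $\{Y\ge I\}$, with kernel $P$ and step
$$Y'=T_\xi Y=I+Y^{1/2}\xi Y^{1/2}.$$
Let $y_1\ge\dots\ge y_N$ be the eigenvalues of $Y$, and put $y_{N+1}=1$ and $w_j=y_{j+1}/y_j$. Let $E_j(Y)$ be the span of the top $j$ eigenvectors, with ties broken measurably, and let $v=E_1(Y)$. Primes refer to $Y'$. Set
$$m=1+\|\xi\|+\|\xi^{-1}\|,\qquad b_0=\frac{\eta}{20N}.$$
Then $\mathbb Em^\eta<\infty$, and
$$m^{-1}Y\le Y'\le(1+\|\xi\|)\,Y .\tag{6}$$
The distance between two $j$-dimensional subspaces is the sine of the angle between the corresponding lines in the exterior power $\Lambda^j$.

### A. Freezing

**Lemma 1.** For $1\le j\le N$,
$$D_j:=\left|\log\frac{y'_1\cdots y'_j}{y_1\cdots y_j\,\det\xi_{E_j}}\right|+\operatorname{dist}(E'_j,E_j)\le C\,m^{2N}\sqrt{w_j}.$$

*Proof.* Let $\Pi=y_1\cdots y_j$, and let $e\in\Lambda^j$ be a unit vector representing $E_j$. The matrix $(\Lambda^jY/\Pi)^{1/2}$ is within $\sqrt{w_j}$ of $ee^\dagger$. Also,
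$$\|\Lambda^jY'-\Lambda^j(Y'-I)\|\le j\,y'_1\cdots y'_{j-1}\le j\,m^j\,\Pi\, w_j .$$
Hence $\Lambda^jY'/\Pi=(\det\xi_{E_j})\,ee^\dagger+R$ with $\|R\|\le Cm^j\sqrt{w_j}$.

The top eigenvalue $\Pi'/\Pi$ is within $\|R\|$ of $\det\xi_{E_j}$, and both numbers are at least $m^{-j}$. This bounds the logarithm by $m^j\|R\|$. Projecting the eigenvector equation on $e^\perp$ gives the same bound for the distance. ∎

In particular, with $D_0=0$,
$$\mathbb E D_j^{2\delta}\le Cw_j^\delta\quad(0<\delta\le b_0),\qquad\left|\log\frac{y_j'}{y_j\,\xi^{(j)}}\right|\le D_{j-1}+D_j .\tag{7}$$

### B. Lyapunov functions

For $s>0$ define
$$V_{j,s}(Y)=\int Y_u^s\,du,$$
where $u$ is uniform on the unit sphere of $E_{j-1}(Y)^\perp$. This is a nondecreasing symmetric function of $y_j,\dots,y_N$, and $V_{j,s}\asymp y_j^s$. Let $\kappa_j(s)$ be the maximum of $\mathbb E(\xi/E)_q^s$ over $\dim E=j-1$ and $q\perp E$.

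**Lemma 2.** Let $q(u)$ be the direction of $Y^{1/2}u$. Then
$$V_{j,s}(Y')\le\int\big(1+Y_u\,(\xi/E_{j-1})_{q(u)}\big)^s\,du .\tag{8}$$
Consequently $PV_{j,s}\le\kappa V_{j,s}+C$ for every $\kappa>\kappa_j(s)$.

*Proof.* Let $S$ be the restriction of $Y$ to $E_{j-1}^\perp$. The Schur complement of $Y'-I$ is $S^{1/2}(\xi/E_{j-1})S^{1/2}$. Extended by zero, it differs from $Y'-I$ by a matrix of rank $j-1$. Its eigenvalues therefore dominate $y_j'-1,\dots,y_N'-1$, which gives (8). For the last claim, use $(1+x)^s\le(1+t)x^s+C_t$ with $t$ small. ∎

For $E\neq0$ we have $(\xi/E)_q<\xi_q$ almost surely. By compactness,
$$\kappa_2(s)<\kappa_1(s),\qquad\max_{\dim E=1,\ q\perp E}\gamma(q|E)<\gamma_* .\tag{9}$$

### C. Comparable states

Call $Y$ and $\tilde Y$ *$R$-comparable* if $R^{-1}Y\le\tilde Y\le RY$.

**Lemma 3.** Fix $R$.

(i) Two $R$-comparable states can be coupled so that they coincide after one step with probability at least $c_R>0$.

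(ii) If $0\le h\le1$, $Ph(Y^k)\to0$, and $\tilde Y^k$ is $R$-comparable to $Y^k$, then $Ph(\tilde Y^k)\to0$.

*Proof.* After the change of variables $X\mapsto Y^{-1/2}(X-I)Y^{-1/2}$, we are comparing $\xi$ with $A\xi A^\dagger$. Here $A=Y^{-1/2}\tilde Y^{1/2}$ ranges over a compact set of invertible matrices. The densities of $A\xi A^\dagger$ are strictly positive, and by Scheffé's lemma they form a compact subset of $L^1$. They therefore overlap $f$ uniformly, and they are uniformly absolutely continuous with respect to $f\,d\xi$. ∎

## III. The recurrent phase: invariant measure

In Sections III and IV we assume $\gamma_*\le0$. By (9) and a first-order expansion at $s=0$, we can fix $b\in(0,b_0]$ with $\kappa_2(b)<1$. If $\nu>0$ we also require $b<\nu$. For $0<\delta<b$ put
$$F_\delta=y_1^{-\delta}y_2^{\,b}.$$
Then $F_\delta\ge w_1^\delta\ge y_1^{-\delta}$, and $PF_\delta\le CF_\delta$ by (6).

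### A. Returns to bounded sets

Let $\tau_L=\inf\{n\ge0:y_1(Y_n)\le L\}$.

**Lemma 4.** For every small $\delta$ there are $C$ and $L_0$ such that, for all $L\ge L_0$ and all $Y$, the time $\tau_L$ is almost surely finite and
$$\mathbb E_Y\sum_{n\le\tau_L}F_\delta(Y_n)\le C\big(F_\delta(Y)+L^{-\delta}\big).\tag{10}$$

*Proof.* Let $V=V_{2,b}$ and $\tilde F=y_1^{-\delta}V\asymp F_\delta$. By (6),
$$P\tilde F\le y_1^{-\delta}\big(PV+CV\,\mathbb E[(m^\delta-1)m^b]\big).$$
For small $\delta$, Lemma 2 therefore gives $P\tilde F\le\tilde F-c_1F_\delta+C_1y_1^{-\delta}$.

By the strict Jensen inequality, $\mathbb E\xi_v^{-\delta}>1$ for every $v$. By compactness there are $A\ge1$ and $c_2>0$ with $\mathbb E\min(\xi_v^{-\delta},A)\ge1+c_2$ for all $v$. Let $H=\min(y_1^{-\delta},AL^{-\delta})$. The function $x\mapsto\min(e^{-\delta x},A)$ is bounded and Lipschitz, hence $2\delta$-Hölder. On $\{y_1>L\}$, (7) thus gives
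$$PH\ge y_1^{-\delta}\,\mathbb E\min\big((y_1'/y_1)^{-\delta},A\big)\ge H+c_2y_1^{-\delta}-C_2L^{-\delta}F_\delta .$$
For large $L$, the nonnegative function $U=\tilde F+(C_1/c_2)(AL^{-\delta}-H)$ satisfies $PU\le U-\frac12c_1F_\delta$ on $\{y_1>L\}$. This bounds the sum over $n<\tau_L$. The inequality $PF_\delta\le CF_\delta$ accounts for the last term of (10).

Next, $|\log(y_1'/(y_1\xi_v))|\le(2\log m)^{1-2\delta}D_1^{2\delta}$. Since $\gamma\le0$, it follows that $P\log y_1\le\log y_1+CF_\delta$. So $\mathbb E\log y_1(Y_{n\wedge\tau_L})$ is bounded in $n$. On $\{\tau_L=\infty\}$, (10) forces $y_1\to\infty$. By Fatou's lemma this event has probability zero. ∎

The transition density is
$$f\big(Y^{-1/2}(Y'-I)Y^{-1/2}\big)\,(\det Y)^{-1-d/2},$$
which is continuous and positive for $Y'>I$. Let $\alpha_0$ be the uniform law on $B=\{2I\le Y\le3I\}$. On each bounded set, $P(Y,\cdot)$ dominates a fixed positive multiple of $\alpha_0$. The chain is therefore aperiodic and Harris recurrent. Such a chain has a $\sigma$-finite invariant measure, unique up to a factor. If that measure is finite, the chain converges to its normalization in total variation from every starting point [7].

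We use Nummelin's representation of this measure [8]. Choose $\chi=c\mathbf 1_B$, with $c>0$, such that $Q=P-\chi\otimes\alpha_0\ge0$. Put $G=\sum_{n\ge0}Q^n$.

The chain with kernel $Q$ is killed, with probability bounded below, within two steps of any visit to $\{y_1\le L_0\}$. The expected number of such visits is thus bounded. Lemma 4 then gives
$$GF_\delta\le C(1+F_\delta),\qquad Q^n(1+F_\delta)\to0\ \text{ pointwise}.\tag{11}$$
Since $\chi=1-Q1$, we have $G\chi=1$. Hence $\mu=\alpha_0G$ is invariant. It is absolutely continuous, and $\mu(F_\delta)<\infty$.

### B. Smoothness under rotations

The tail may be governed by a single direction, so we need the density of $v$ pointwise. The noise cannot supply this regularity at large scale, where it hardly moves $v$. We obtain it instead by rotating the whole model.

**Lemma 5.** For every small $\delta$ there is $\delta'\in(0,\delta]$ such that, if $|\varphi|\le F_\delta$, then $h=G\varphi$ satisfies
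$$|h(T_\xi Y)-h(Y)|\le C\,m^\eta F_{\delta'}(Y)\qquad\text{for all }Y,\xi .$$

The proof is a coupling argument, given in Appendix A.

Call an absolutely continuous finite complex measure $\rho$ *smooth* if its image $g_*\rho$ under $Y\mapsto gYg^\dagger$ is a $C^\infty$ function of $g$ in total variation. Let $\|\rho\|_M$ be the $C^M$ norm of this function.

**Lemma 6.** The measure $y_1^{-\delta}\mu$ is smooth for every $\delta>0$.

*Proof.* It suffices to treat small $\delta$. Let $\mathcal E_\delta$ be the space of measurable functions with norm $\sup|\varphi|/F_\delta$. Let $\mathcal H_\delta$ be the space with norm
$$\sup_Y\frac{|h(Y)|}{1+F_\delta(Y)}+\sup_{Y,\xi}\frac{|h(T_\xi Y)-h(Y)|}{m^\eta F_\delta(Y)} .$$
Both spaces increase as $\delta$ decreases.

Let $P_g,Q_g,G_g$ correspond to the noise density $f_g$. The identity $T_{g\xi g^\dagger}(gYg^\dagger)=g(T_\xi Y)g^\dagger$ shows that they are the rotated versions of $P,Q,G$. Hence $g_*\mu=\alpha_0G_g$. By (11) and Lemma 5, $G_g:\mathcal E_\delta\to\mathcal H_{\delta'}$ is bounded uniformly in $g$.

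By (H), the operator
$$A_gh(Y)=\int\big(h(T_\xi Y)-h(Y)\big)f_g(\xi)\,d\xi$$
from $\mathcal H_\delta$ to $\mathcal E_\delta$ is $C^\infty$ in $g$ in operator norm. The function $h=G_{g'}\varphi$ solves $h=\varphi+(A_{g'}-A_g)h+Q_gh$. Iterating this equation and using (11), we get
$$G_{g'}-G_g=G_g\,(A_{g'}-A_g)\,G_{g'} .$$
This shows, after a decrease of the target index, that $G_g$ is Lipschitz in $g$. After a further decrease it shows that $G_g$ is differentiable, with $dG_g=G_g(dA_g)G_g$.

By induction on $M$, for every small $\delta$ there is $\delta_M>0$ such that $G_g:\mathcal E_\delta\to\mathcal H_{\delta_M}$ is $C^M$. Since $\alpha_0$ is a bounded functional on every $\mathcal H_{\delta_M}$, the lemma follows. ∎

## IV. Tail of the invariant measure

We compare one true step with one frozen step, in the spirit of Goldie's implicit renewal theory [3]. We then locate the poles of a Mellin transform, as de Calan et al. [2] did for scalars.

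If $\rho$ is smooth, all derivatives of its image under $Y\mapsto v$ are finite measures on $\mathcal P$. By Sobolev embedding this image has a $C^\infty$ density $[\rho](v)$. For bounded measurable $\psi$,
$$\big\|[\psi(y_1)\rho]\big\|_{C^l}\le C\,\|\psi\|_\infty\|\rho\|_{l+d+1}.\tag{12}$$
We write $\hat\rho(s,v)=[y_1^s\rho](v)$ whenever $y_1^s\rho$ is smooth. Fix a small $\delta$.

### A. The error of the frozen dynamics

**Lemma 7.** There is $p>\nu$ such that $W=y_1^pw_1^b$ satisfies
$$\mu(W)<\infty,\qquad\sup_nP^nW\le Cy_1^\nu y_2^b .$$
If $\mu$ is finite, then also $\mu(y_2^{s_2})<\infty$ for some $s_2>\nu$.

*Proof.* An inequality $PV\le\kappa V+C$ with $\kappa<1$ gives $\sup_nP^nV\le V+C'$. It also makes $V$ integrable for any finite invariant measure.

If $\nu=0$, take $p=b-\delta$ and $s_2=b$. Then $W=F_\delta\le y_2^b$, and the claims follow from $\mu(F_\delta)<\infty$ and Lemma 2.

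If $\nu>0$, then $\kappa_1(s_1)<1$ for $0<s_1<\nu$. So $\mu$ is finite by Lemma 2 and Foster's criterion [7]. By (9) there is $s_2>\nu$ with $\kappa_2(s_2)<1$. Put $p=b+s_1(1-b/s_2)$, which exceeds $\nu$ when $s_1$ is close to $\nu$. Then $W=(y_1^{s_1})^{1-b/s_2}(y_2^{s_2})^{b/s_2}$, and Hölder's inequality concludes. ∎

**Lemma 8.** Let $\rho\ge0$ satisfy $\rho(W)<\infty$, with $y_1^{-\delta}\rho$ and $y_1^{-\delta}(\rho P)$ smooth. There is a function $e_\rho(s,v)$, holomorphic in $-\delta<\operatorname{Re}s<p$ with values in $C^\infty(\mathcal P)$, such that for smooth $\phi$,
$$\int e_\rho(s,v)\phi(v)\,dv=\int\rho(dY)\,\mathbb E\big[(y_1')^s\phi(v')-(y_1\xi_v)^s\phi(v)\big].\tag{13}$$
For each $p_1<p$ there are $C$ and $M$, independent of $\rho$, such that for $\operatorname{Re}s\le p_1$,
$$|e_\rho(s,v)|\le C(1+|s|)\Big(\|y_1^{-\delta}\rho\|_M+\|y_1^{-\delta}(\rho P)\|_M+\rho(W)\Big).\tag{14}$$

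By (13),
$$\widehat{\rho P}=k\,\hat\rho+e_\rho\tag{15}$$
wherever the transforms are defined.

*Proof.* Denote the right side of (13) by $\mathcal I(s,\phi)$. Both $y_1'/y_1$ and $\xi_v$ lie in $[m^{-1},1+\|\xi\|]$. On the closed strip, the bracket in (13) is therefore at most
$$C(1+|s|)\,\|\phi\|_{C^1}\,y_1^p\,\big(m^\delta+(1+\|\xi\|)^p\big)\min(1,D_1).$$
Since $\min(1,D_1)\le Cm^{4Nb}w_1^b$, we obtain
$$|\mathcal I(s,\phi)|\le C(1+|s|)\|\phi\|_{C^1}\rho(W).\tag{16}$$
The function $\mathcal I(\cdot,\phi)$ is continuous on the closed strip and holomorphic inside.

Let $(\phi_j)_{j\ge1}$ be a real orthonormal basis of Laplace eigenfunctions on $\mathcal P$, ordered by eigenvalue. Each norm $\|\phi_j\|_{C^l}$ grows at most polynomially in $j$.

On the line $\operatorname{Re}s=-\delta$, the numbers $\mathcal I(s,\phi_j)$ are the coefficients of the smooth function $\widehat{\rho P}-k\hat\rho$. By (12) they are $O(j^{-l})$ for every $l$, uniformly in $\operatorname{Im}s$. The constant is controlled by the first two norms in (14), with $M$ depending on $l$. On the line $\operatorname{Re}s=p$, (16) bounds their growth by a fixed power of $j$.

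Apply the three-lines theorem to $\mathcal I(s,\phi_j)/(s+2)$. Since $l$ is arbitrary, these numbers decay faster than any power of $j$, uniformly for $\operatorname{Re}s\le p_1$. So $e_\rho=\sum_j\mathcal I(s,\phi_j)\phi_j$ converges with all its derivatives and satisfies (14). ∎

### B. Mellin inversion

Put $e=e_\mu$. Invariance and (15) give $e=(1-k)\hat\mu$ for $-\delta<\operatorname{Re}s<0$. For real $s<0$ we have $k\ge1$ and $\hat\mu\ge0$, so $e(0,v)\le0$. Taking $\phi=1$ in (13) gives $\int e(0,v)\,dv=0$. Hence $e(0,\cdot)=0$, and
$$\hat\mu(s,v)=-\frac{e(s,v)/s}{K(s,v)}$$
continues $\hat\mu$ meromorphically to $\operatorname{Re}s<p$, with a holomorphic numerator.

For small $\zeta>0$, the function $K$ has no non-real zero in the strip $-\zeta\le\operatorname{Re}s\le\nu+3\zeta$. There are three ranges to check.

- As $|\operatorname{Im}s|\to\infty$, $k\to0$ uniformly. Indeed the exponentially tilted densities of $\log\xi_v$ form a compact subset of $L^1$, so the Riemann–Lebesgue lemma is uniform.
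- For small nonzero $\operatorname{Im}s$, we have $\operatorname{Im}K\ne0$, because $\partial_sK>0$ on the real axis.
- In the remaining compact range, $|k(s,v)|<k(\operatorname{Re}s,v)\le1$ for $0\le\operatorname{Re}s\le\nu$. Continuity allows a slightly wider strip.

Take $\zeta<\delta$ with $\nu+3\zeta<p$. The only possible pole in the strip is a simple one at $\nu(v)$. Call its residue $-c(v)$, which is smooth in $v$. For now set $c(v)=0$ when $\nu(v)>\nu+2\zeta$.

Let $\psi$ be smooth and supported in $(\frac12,4)$, and put $\tilde\psi(s)=\int\psi(y)y^{-s-1}dy$. Then $|\tilde\psi(s)|\le C\|\psi\|_{C^3}(1+|s|)^{-3}$ on the strip. For $x\ge1$,
$$[\psi(y_1/x)\mu](v)=\frac1{2\pi i}\int_{\operatorname{Re}s=-\zeta}\tilde\psi(s)\,x^{-s}\hat\mu(s,v)\,ds=c(v)\,\tilde\psi(\nu(v))\,x^{-\nu(v)}+O\big(\|\psi\|_{C^3}\,x^{-\nu-\zeta}\big).$$
Here we moved the contour to $\operatorname{Re}s=\nu+3\zeta$ if $\nu(v)\le\nu+2\zeta$, and to $\operatorname{Re}s=\nu+\zeta$ otherwise. The new contour is at distance at least $\zeta$ from the pole, so (14) makes the error uniform in $v$.

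Now bound $\mathbf 1_{(1,2]}$ above and below by functions $\psi$ whose transitions have width of order $x^{-\zeta/4}$. Since $\mu\ge0$, we obtain, uniformly in $v$,
$$[\mathbf 1_{\{x<y_1\le2x\}}\,\mu](v)=c(v)\int_x^{2x}y^{-1-\nu(v)}\,dy+O(x^{-\nu-\zeta/4}).\tag{17}$$

### C. Positivity of the amplitude

Let $v_*$ minimize $\nu(\cdot)$. By (17), $c(v_*)\ge0$. Suppose that $c(v_*)=0$, and fix $s\in(\nu,\nu+\zeta/4)$.

For $L>3$, let $\rho_0$ be the uniform law on $\{L\le y_1\le2L,\ 2\le y_N\le y_2\le3\}$, and put $\rho_n=\rho_0P^n$. The measure $g_*\rho_n$ is the image of $\rho_0\otimes(f_g\,d\xi)^{\otimes n}$ under a map independent of $g$. By (H) and (6), $y_1^a\rho_n$ is smooth for every $a$. Leibniz's rule gives $\|\rho_n\|_M\le C(1+n)^M$, with $C$ independent of $L$.

The density of $\mu\ge\alpha_0P$ is bounded below on the support of $\rho_0$. Hence $\rho_n\le C_L\,\mu$ for all $n$. Summing (17) over dyadic intervals gives
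$$\sup_n\hat\rho_n(s,v_*)\le C_L'\sum_{i\ge0}2^{i(s-\nu-\zeta/4)}<\infty .\tag{18}$$

On the other hand $k_*:=k(s,v_*)>1$, and $\rho_n(W)\le CL^\nu$ by Lemma 7. Since $\rho_0$ is rotationally invariant, $\hat\rho_0(s,v_*)\ge L^s$. By (14) and (15),
$$k_*^{-n}\hat\rho_n(s,v_*)\ge L^s-C\sum_{i\ge0}k_*^{-i-1}\big((2+i)^M+L^\nu\big).$$
For large $L$ the right side is positive, because $s>\nu$. Then $\hat\rho_n(s,v_*)\to\infty$, which contradicts (18). Therefore $c(v_*)>0$.

### D. Stationary solution

By continuity, $c>0$ near the set of minimizers. Away from that set we may replace $c$ by any smooth positive extension, at the cost of a smaller error exponent in (17). Integrating (17) over $A$ and summing over dyadic intervals gives, with a new $\zeta>0$,
$$\mu(y_1>x,\ v\in A)=\int_Ac(v)\int_x^\infty y^{-1-\nu(v)}\,dy\,dv+O(x^{-\nu-\zeta}),$$
where both sides may be infinite.

Thus $\mu$ is finite if and only if $\int dv/\nu(v)<\infty$, which is the condition in (3). This proves Theorem 1 for $\gamma_*\le0$. Normalizing $\mu$ and substituting $\lambda_1=\epsilon(y_1-1)$ gives (4). The bound on $\lambda_2$ follows from Lemma 7, so Theorem 2 is proved.

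Under the assumptions of the Corollary, Laplace's method gives
$$\int\phi(v)\,e^{-t\nu(v)}\,dv\sim C_\phi\, e^{-t\nu}t^{-r/2}$$
for positive continuous $\phi$. If $\nu>0$, take $\phi=c/\nu(\cdot)$ and $t=\log x$. If $\nu=0$, take $\phi=c$ and integrate over $t>\log x$. That integral converges exactly when $r\ge3$. This proves the Corollary.

**Example.** Let $\xi$ be Wishart with $T\ge N$ degrees of freedom and mean $\Sigma$, and put $a=\beta T/2$. Then
$$k(s,v)=\Big(\frac{\Sigma_v}{a}\Big)^s\,\frac{\Gamma(a+s)}{\Gamma(a)} .$$
Let the top eigenvalue $\sigma_1$ of $\Sigma$ have multiplicity $n_1<N$. The critical point is $\sigma_1=a\,e^{-\Gamma'(a)/\Gamma(a)}$. At or below it, $\nu(v)$ is a function of $\Sigma_v$ with negative derivative, so the Corollary applies with $r=\beta(N-n_1)$. For simple $\sigma_1$, a stationary law survives at the critical point exactly when $N\ge4$ in the real case, and when $N\ge3$ in the complex case.

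## V. Growing eigenvalues

In this section the sign of $\gamma_*$ is arbitrary. For $0\le J\le N$, write $\mathbf E_{\le J}=(E_1,\dots,E_J)$ and $\omega=\max_{j\le J}w_j$, with $\omega=0$ if $J=0$. Put $\omega_n=\omega(Y_n)$, and let $m_n$ correspond to $\xi_n$. Define the event
$$\mathcal G(J,a)=\Big\{\sum_n\omega_n^{b_0}<\infty,\quad\limsup_n\frac1n\log y_{J+1}(Y_n)\le a\Big\}.$$

Let $\mathcal F_n$ be the past up to $Y_n$. We use the easy half of the conditional Borel–Cantelli lemma: nonnegative variables $X_n$, adapted or not, are almost surely summable on the event $\sum_n\mathbb E[X_n|\mathcal F_n]<\infty$. Applied to $X_n=(m_n^{2N}\omega_n^{1/4})^{4b_0}$, it shows that on $\mathcal G(J,a)$,
$$\sum_nm_n^{2N}\omega_n^{1/4}<\infty .\tag{19}$$
By Lemma 1, $\mathbf E_{\le J}(Y_n)$ then converges. By (7) and the martingale law of large numbers, $n^{-1}\log y_j(Y_n)\to\gamma_j(\mathbf E^\infty)$ for $j\le J$.

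### A. Trapping near a flag

Given a flag $\mathbf E$ and an index $J$, call $j\in\{1,\dots,J-1\}$ *unstable* if $\gamma_j(\mathbf E)\le\gamma_{j+1}(\mathbf E)$.

**Lemma 9.** Let $0<a<a'$, with $a'<\gamma_J(\mathbf E)$ if $J\ge1$. Let $O$ be a neighbourhood of $\mathbf E_{\le J}$, and let $(\mathcal U_\theta)_{\theta>0}$ be measurable sets of states. Suppose that the following hold as $\theta\to0$, uniformly over $Y\in\mathcal U_\theta$ with $\mathbf E_{\le J}(Y)\in O$.

(a) For every unstable $j$, $w_j(Y)\to0$.

(b) For every fixed $R$, $\limsup\gamma(q(u)|E_J(Y))\le a$, uniformly over unit vectors $u\perp E_J(Y)$ with $Y_u\ge y_{J+1}/R$.

Then there is $\theta>0$ with the following property. If $\mathbf E_{\le J}(Y_0)$ is close enough to $\mathbf E_{\le J}$ and $\omega_0$ is small enough, then with probability at least $3/4$ one of two events occurs:

- the chain visits the complement of $\mathcal U_\theta$;
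- $\mathcal G(J,a')$ holds and $\mathbf E_{\le J}(Y_n)\in O$ for all $n$.

*Proof.* Uniformly in $E$ and $q$, we have $\log\mathbb E(\xi/E)_q^{2\delta}=2\delta\gamma(q|E)+O(\delta^2)$. Fix $\delta\le b_0$ so small that this error is below $\delta(a'-a)$, and that at the flag $\mathbf E$,
$$\mathbb E(\xi^{(J)})^{-2\delta}<e^{-2\delta a'}\quad(\text{if }J\ge1),\qquad\mathbb E\big(\xi^{(j+1)}/\xi^{(j)}\big)^\delta<1\quad(j<J\text{ not unstable}).$$
For unstable $j$, the strict Jensen inequality gives a constant $A$ with
$$\mathbb E\min\Big(\big(\xi^{(j+1)}/\xi^{(j)}\big)^\delta,A\Big)>1 .$$
Shrink $O$ and choose a small $r_0>0$. By (6), (7) and dominated convergence, these inequalities hold with a uniform margin, with $y_j'/y_j$ in place of $\xi^{(j)}$, on the region
$$\mathcal R=\{Y\in\mathcal U_\theta:\ \mathbf E_{\le J}(Y)\in O,\ \omega\le r_0\}.$$

Let $U=V_{J+1,2\delta}+C'$, or $U=1$ if $J=N$. In (8), the vectors with $Y_u<y_{J+1}/R$ contribute at most $C(1+R^{-2\delta}V_{J+1,2\delta})$ to the expectation. Hypothesis (b) controls the others. For $R$ and $C'$ large and all small $\theta$, we therefore have
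$$PU\le e^{2\delta a'}U\quad\text{on }\mathcal R .\tag{20}$$

Let $\tau$ be the exit time from $\mathcal R$. We bound $\mathbb E\sum_{n<\tau}w_j(Y_n)^\delta$ in three cases.

- If $j<J$ is not unstable, then $Pw_j^\delta\le(1-c)w_j^\delta$ on $\mathcal R$. The expected sum is at most $C\omega_0^\delta$.
- If $j=J$, the same contraction holds for $y_J^{-\delta}U^{1/2}\asymp w_J^\delta$, by (20) and the Cauchy–Schwarz inequality.
- If $j$ is unstable, let $\bar\omega_\theta\to0$ be the supremum in (a), and put $H=\min(w_j^\delta,A\bar\omega_\theta^\delta)$. Then $PH\ge H+cw_j^\delta$ on $\mathcal R$. Since $H\le A\bar\omega_\theta^\delta$, the expected sum is at most $C\bar\omega_\theta^\delta$.

Using also $P\omega^\delta\le C\omega^\delta$, we get
$$\mathbb E\sum_{n\le\tau}\omega_n^\delta\le C(\omega_0^\delta+\bar\omega_\theta^\delta),$$
with $C$ independent of $\theta$. By (7), the same bound holds for the $2\delta$-th moment of the total displacement of $\mathbf E_{\le J}$ up to time $\tau$. The probability of exiting by leaving $O$, or by $\omega>r_0$, can thus be made less than $1/4$.

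On $\{\tau=\infty\}$ the series $\sum\omega_n^{b_0}$ converges. By (20) and the supermartingale convergence theorem, $e^{-2\delta a'n}U(Y_n)$ is bounded there. So $\mathcal G(J,a')$ occurs. ∎

*Proof of Theorem 3(ii) and of transience.* Under (5) no index is unstable. Hypothesis (b) holds with $\mathcal U_\theta$ equal to the whole space, for small $O$ and some $a<\gamma_J(\mathbf E)$. The initial states allowed by Lemma 9 include a nonempty open set. This set is reached in one step, with probability bounded below on every bounded set of starting points. This proves the first claim of (ii).

If $\gamma_*>0$, then by (9) every $v$ with $\gamma(v)$ close to $\gamma_*$ satisfies (5) with $J=1$. Since $\mathcal P$ is connected, the claim about the support of $\ell_1$ follows.

The same argument shows that $\mathbb P_Y(y_1\to\infty)$ is bounded below on bounded sets. Evaluated along the chain, this function converges to the indicator of $\{y_1\to\infty\}$, by Lévy's zero–one law. Off that event the chain visits some bounded set infinitely often, so the limit cannot be zero. Hence $y_1\to\infty$ almost surely, which completes Theorem 1. ∎

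### B. Almost sure freezing

Eigenvalues may overtake one another, and each encounter mixes two eigenvectors. We show by a maximum principle that this eventually stops.

Fix $a_0>0$, and let $h(Y)$ be the probability, starting from $Y$, of $\bigcup_J\mathcal G(J,a_0)$. This event is shift invariant, so $Ph=h$. Suppose that $h\not\equiv1$. Then $\inf h=0$ by Lévy's law.

Let $\mathcal Z$ be the set of limits of eigenflags of sequences $Y^k$ with $h(Y^k)\to0$. It is compact and nonempty. By Lemma 3(ii), such a sequence may be replaced by any sequence that is $R$-comparable to it.

**Choice of a flag.** Choose $E_1$ to maximize $\gamma_1$ on $\mathcal Z$. Then choose $E_2$ to maximize $\gamma_2$ among the flags of $\mathcal Z$ that begin with $E_1$, and continue in this way. This produces $\mathbf E\in\mathcal Z$. Let $J$ be the smallest index with $\gamma_{J+1}(\mathbf E)\le0$, or $J=N$ if there is none. Choose $0<a<a'\le a_0$, with $a'<\gamma_J(\mathbf E)$ if $J\ge1$.

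The *$j$-fibre* of a flag is the set of flags obtained by varying $E_j$ alone. Let $q,q'$ be an orthonormal basis of $E_{j+1}\cap E_{j-1}^\perp$. Hadamard's inequality is almost surely strict, so
$$\gamma(q|E_{j-1})+\gamma(q'|E_{j-1})>\gamma_j(\mathbf E)+\gamma_{j+1}(\mathbf E).$$
If $j$ is unstable, the $j$-fibre therefore contains a flag with a larger value of $\gamma_j$. By maximality, no flag beginning with $\mathbf E_{\le J}$ has its whole $j$-fibre in $\mathcal Z$.

By compactness we can choose a closed neighbourhood $O$ of $\mathbf E_{\le J}$ with two properties.

1. For unstable $j$, no flag whose initial part lies in $O$ has its whole $j$-fibre in $\mathcal Z$.
2. If $J<N$, every flag of $\mathcal Z$ whose initial part lies in $O$ has $\gamma_{J+1}\le a$.

**The hypotheses of Lemma 9.** Take $\mathcal U_\theta=\{h\le\theta\}$. Consider a sequence with $h(Y^k)\to0$ and $\mathbf E_{\le J}(Y^k)\in O$.

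Suppose that $w_j(Y^k)$ is bounded below for an unstable $j$. Rotations in the plane of the $j$-th and $(j+1)$-th eigenvectors then produce comparable matrices. So any limiting flag has its whole $j$-fibre in $\mathcal Z$. This contradicts property 1 and proves (a).

For (b), let $Y=Y^k$ and $q=q(u)$, with $Y_u\ge y_{J+1}/R$. Then
$$y_{J+1}\,qq^\dagger=\frac{y_{J+1}}{Y_u}\,Y^{1/2}uu^\dagger Y^{1/2}\le RY .$$
For fixed large $t$, multiply $Y$ by $2+t$ on $E_J(Y)$ and add $t\,y_{J+1}qq^\dagger$. The result is comparable to $Y$ and has the same first $J$ subspaces. Its next eigenline is within $1/t$ of $q$. Letting $k\to\infty$ and then $t\to\infty$, we see that every limit of $(\mathbf E_{\le J}(Y^k),E_J(Y^k)+q)$ begins a flag of $\mathcal Z$. Property 2 gives (b).

**The contradiction.** Take $Y^k$ with $h(Y^k)\to0$ and eigenflags tending to $\mathbf E$. For fixed $t>1$, multiplying each $y_j$ by $t^{N+1-j}$ preserves both properties. By a diagonal argument we may therefore assume that $\omega(Y^k)\to0$.

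Start the chain at $Y^k$. Since $h(Y_n)$ is a nonnegative martingale, the chain leaves $\mathcal U_\theta$ with probability at most $h(Y^k)/\theta$. For large $k$, Lemma 9 gives
$$h(Y^k)\ge\frac34-\frac{h(Y^k)}\theta,$$
which is impossible. Hence $h\equiv1$.

Now let $a_0\to0$ along a sequence. Every index $j$ with $\limsup n^{-1}\log y_j>0$ satisfies $j\le J$ for one of the events $\mathcal G(J,a_0)$ that occur. The remaining exponents are zero, since $y_j\ge1$. This proves Theorem 3(i), except for the strict ordering.

### C. Simplicity of the positive exponents

Fix $J$, and work on the event that $J_\infty=J$ and two positive exponents coincide. Then (19) holds, and $\omega_n\to0$ subexponentially. For large $n$, the maximum defining $\omega_n$ is attained at some $j<J$ with $\ell_j=\ell_{j+1}$, because the other ratios decay exponentially.

There are infinitely many $n$ such that $\omega_i\le\omega_n$ for all $i\ge n$. Take such an $n$, large, and the corresponding $j$. By Lemma 1 and (19), the sum of all the errors $D_1,\dots,D_J$ from time $n$ onward is $o(\omega_n^{1/4})$. The function $\gamma_j-\gamma_{j+1}$ is Lipschitz by (H), and it vanishes at $\mathbf E^\infty$. Along the trajectory it is therefore at most $\omega_n^{1/4}$ from time $n$ onward.

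Let $S^j$ be the martingale whose increments are the centred variables $\log(\xi^{(j)}/\xi^{(j+1)})$ along the trajectory. By (7),
$$0\le\log\frac{w_j(Y_n)}{w_j(Y_i)}\le S^j_i-S^j_n+2\qquad\text{for }n\le i\le n+\omega_n^{-1/4}.$$
By Appendix B, the conditional probability given $\mathcal F_n$ that $S^j_i-S^j_n\ge-2$ throughout this range is at most $C\omega_n^{1/20}$. These bounds are summable, since $b_0\le1/20$. By the conditional Borel–Cantelli lemma only finitely many such $n$ occur. The event considered therefore has probability zero, and Theorem 3 is proved.

**Example.** Let $N=2$, so that $\gamma_1+\gamma_2=\mathbb E\log\det\xi$ for every flag. Suppose that
$$\max(0,\min\gamma)<\mathbb E\log\det\xi<\gamma_* .$$
This holds for Wishart noise when $\det\Sigma$ is fixed at a large value and $\Sigma$ is anisotropic enough. Theorem 3 then shows that $J_\infty=1$ and $J_\infty=2$ both have positive probability. Even the number of exponentially growing eigenvalues is random.

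## VI. Links with affine recursions

### A. Isotropic noise

For rotationally invariant noise, $\nu(v)$ is constant, and (4) reduces under (H) to the pure power law of Kołodziejek and Szpojankowski [6]. Their proof rests on an identity in law for principal submatrices, which requires invariance. Inequality (8) is a pathwise substitute for it. Equation (2) extends their answer to the question of [4] to anisotropic noise satisfying (H).

The functions $\gamma_j$ are also constant in the isotropic case. They are then the classical Lyapunov exponents of Newman [9]; see also [5].

### B. General affine recursions

Under the usual irreducibility assumptions, affine recursions have pure power tails [1, 10]. Mirek [11] extended this to a class of Lipschitz maps that are asymptotically similarities. Damek and Zienkiewicz [12] found logarithmic corrections for triangular matrices, with positive powers of the logarithm. The negative powers found here occur for noise of full support.

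An irreducible affine recursion with logarithmic moments has a stationary law only if its Lyapunov exponent is negative [13]. At criticality one studies infinite invariant measures instead [14, 15]. For (1), the integral in (3) can converge at the critical point.

Finally, the Lyapunov exponents of i.i.d. matrix products are deterministic, in contrast with Theorem 3.

### C. Related models and methods

With $\xi=bI+azz^T$, recursion (1) is a scalar BEKK volatility model, for which sufficient conditions for stationarity are given in [16]. That noise has no density, so our theorems do not cover it.

Two technical ideas above have precedents. Differentiating a resolvent along a scale of spaces, as in Lemma 6, follows Gouëzel and Liverani [17]. Obtaining a density by interpolating between a weak estimate and a smooth one, as in Lemma 8, is in the spirit of Bally and Caramellino [18].

## VII. Conclusion

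For noise satisfying (H), we have determined when the matrix Kesten recursion has a stationary law, found the tail of that law, and described the exponentially growing eigenvalues. All three results come from the freezing of eigenvectors, which has no effect on the spectrum when the noise is isotropic.

Several points remain open. For $\gamma_*>0$ we have shown that $\lambda_1\to\infty$ almost surely and that $\ell_1>0$ with positive probability. We have not shown that $\ell_1>0$ almost surely. We also have no closed formula for the amplitude $c(v)$ or for the law of the limiting flag. An anisotropic version of the continuum limit of [4] would be a natural place to look for one.

## Appendix A: Proof of Lemma 5

Write $F=F_\delta$. By (11), $|h|\le C(1+F)$. Since $h-Ph=\varphi-\chi\,\alpha_0(h)$, we also have $|h-Ph|\le CF$. For two states define
$$\Psi(Y,\tilde Y)=F(Y)+F(\tilde Y)+\operatorname{dist}(v,\tilde v)^{2\delta}.$$
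We claim that there are $C_0,A\ge1$ and $c>0$ such that, for all $l\ge0$,
$$|h(Y)-h(\tilde Y)|\le C_0\big((1-c)^l+A^l\,\Psi(Y,\tilde Y)\big).\tag{21}$$
For $C_0$ large this holds when $l=0$. It also holds for every $l$ when $\Psi\ge L_0^{-\delta}$.

Assume (21) for $l$, and let $L=\Psi(Y,\tilde Y)^{-1/\delta}\ge L_0$. Run two independent chains from $Y$ and $\tilde Y$, each until its own time $\tau_L$. Call their positions $X$ and $\tilde X$. Take one more step with a maximal coupling, obtaining $X'$ and $\tilde X'$.

By (7), (10) and the subadditivity of $x^{2\delta}$,
$$\mathbb E\Psi(X,\tilde X)+\mathbb E\Psi(X',\tilde X')\le C_1L^{-\delta}.$$
Optional stopping is justified by (10). After enlarging $C_1$, it gives
$$|h(Y)-\mathbb Eh(X')|+|h(\tilde Y)-\mathbb Eh(\tilde X')|\le C_1L^{-\delta}.$$

With probability at least $\frac12$, we have $\Psi(X,\tilde X)\le2C_1L^{-\delta}$. On this event both matrices satisfy $L/C\le y_1\le L$ and $y_2\le C$, and their top eigenlines $u,\tilde u$ are within $CL^{-1/2}$. In the order of quadratic forms,
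$$X\asymp I+Luu^\dagger\asymp I+L\tilde u\tilde u^\dagger\asymp\tilde X,$$
with constants independent of $L$. By Lemma 3(i), $\mathbb P(X'=\tilde X')\ge c$.

Applying (21) on the event $X'\ne\tilde X'$ gives
$$|h(Y)-h(\tilde Y)|\le C_1\Psi+C_0(1-c)^{l+1}+C_0A^lC_1\Psi .$$
With $A=2C_1$, this proves (21) for $l+1$.

For $\Psi<1$, take $l=\lfloor\log(1/\Psi)/(2\log A)\rfloor$. We obtain, for all pairs of states,
$$|h(Y)-h(\tilde Y)|\le C(\Psi^\vartheta+\Psi)$$
with some $\vartheta\in(0,1]$. Finally, Lemma 1 and (6) give $\Psi(Y,T_\xi Y)\le Cm^\eta F(Y)$, and $F_\delta^\vartheta+F_\delta\le2F_{\vartheta\delta}$. The lemma follows with $\delta'=\vartheta\delta$. ∎

## Appendix B: A persistence bound

The increments of the martingales $S^j$ in Section V C are bounded by $C(1+\log m_i)$. Their conditional variances are bounded below, because $\xi$ has a density and the flag manifold is compact. We show that any such martingale with $S_0=0$ satisfies
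$$\mathbb P\Big(\min_{i\le T}S_i\ge-2\Big)\le CT^{-1/5},\qquad T\ge2 .$$

Let $\sigma$ be the exit time from $[-2,T^{1/4}]$. Since $\mathbb Em^\eta<\infty$, the largest of the first $T$ increments has second moment $O(\log^2T)$. Hence
$$c\,\mathbb E(\sigma\wedge T)\le\mathbb ES_{\sigma\wedge T}^2\le CT^{1/2},$$
and so $\mathbb P(\sigma>T)\le CT^{-1/2}$. Also,
$$T^{1/4}\,\mathbb P(\sigma\le T,\ S_\sigma>T^{1/4})\le\mathbb ES_{\sigma\wedge T}^+=\mathbb ES_{\sigma\wedge T}^-\le C\log T .$$
These two events cover the event in question, which proves the bound. ∎
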